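# Symmetric Linear Bandits with Hidden Symmetry: An Elementary Regret Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-dimensional linear bandit can be learned quickly if its reward is invariant under a group of coordinate permutations, even when that group is only known to belong to a small family. Tran, Ta, Mandal and Tran-Thanh proved that their Explore-Models-then-Commit algorithm has regret of order $T^{2/3}$ in this setting. Their proof combines a Gaussian model selection inequality with a restricted isometry property. We prove the same bound, for the same algorithm and assumptions, using neither. We shrink the estimation error to a fixed length and round it to a grid, against the gradient of the squared loss. One scalar Chernoff bound and one union bound then finish the argument. The proof imports no concentration theorem and gives explicit constants.

## 1 Introduction

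In a linear stochastic bandit, a learner repeatedly picks an arm in $\mathbb R^d$ and observes a noisy linear reward. Regret generally grows polynomially with $d$, so high-dimensional problems call for additional structure. Tran et al. [10] proposed *hidden symmetry* as such a structure: the parameter is constant on the classes of an unknown partition of the coordinates.

Their main theorem bounds the regret of the Explore-Models-then-Commit (EMC) algorithm when there are sub-exponentially many candidate partitions. The difficult part is to show that least squares over a union of subspaces has small Euclidean error. They first control the noise on every candidate subspace, which bounds the prediction error. They then control the design matrix on every sum of two candidates, which converts prediction error into Euclidean error. This raises a question: *can the Euclidean error be bounded directly, without either of these two estimates?*

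We show that it can. Our contributions are the following.

1. We give a self-contained proof of the main theorem of [10] (Theorem 1). Its only probabilistic tools are the moment generating function of a real Gaussian, Markov's inequality and the union bound.
2. We make the range of horizons explicit. Let $\kappa\ge1$ be the condition number defined in Section 3.2.1. The proof in [10] needs an exploration length of order at least $\kappa^2d_0\log(dT)$, whereas ours needs $\kappa d_0\log(dT)$.
3. The same lemma gives, in a few lines, the model recovery behind the $\sqrt T$ bound of [10] for well-separated partitions (Corollary 3).

Complete proofs are in the Appendix.

### 1.1 Related Work

**Sparse and symmetric linear bandits.** Hao et al. [6] analysed explore-then-commit with an exploratory distribution for sparse parameters, and [10] carried this scheme over to hidden symmetry. We follow both papers in passing from estimation error to regret. We know of no other published proof of the theorem of [10].

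**Least squares with random design.** The analysis in [10] uses Gaussian concentration [5] for the noise, and Hoeffding's inequality with the covering lemma of [2] for the design. The shortest standard alternative we know uses a chi-square tail bound and a matrix concentration inequality [11]; see [7] for this approach on one subspace. Matrix Chernoff bounds would also give a requirement linear in $\kappa$. That route still has two uniform estimates, each resting on its own concentration theorem. Our proof never bounds a projection of the noise or the smallest eigenvalue of a sample covariance.

**Likelihood-ratio arguments.** The ideas we combine come from statistics. Our exponential moment is the Bhattacharyya affinity, used by Barron and Cover [3] and Zhang [13]. Ziemann [14] observed that such arguments yield parameter recovery without lower-tail bounds, and Shekhtman et al. [9] developed this into a general framework. Shrinking an estimator towards the truth by convexity is standard; see van de Geer [12].

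The closest technique is that of Chatterjee and Barron [4], who round a parameter to a grid at random so that the noise term cancels on average. Kawakita and Takeuchi [8] extended it to the lasso with random design, where they must also track a non-convex divergence through the rounding. Our rounding is a deterministic version of this device. Because we shrink first, it suffices that the rounded vector stays in an annulus, and no divergence needs to be tracked.

## 2 Problem Setting

Write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean norm, and $\Pi_S$ for the orthogonal projection onto a subspace $S$.

The horizon $T\ge2$ is known. In round $t$, the learner plays $x_t\in\mathcal X\subset\mathbb R^d$ and observes $y_t=\langle x_t,\theta_\star\rangle+\eta_t$. The noise $\eta_t\sim N(0,\sigma^2)$, with $\sigma>0$, is independent of $x_t$ and of the past. As in [10], the maxima below are assumed to be attained. For an optimal arm $x_\star$, the regret is
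$$\mathbf R_T=\mathbb E\sum_{t=1}^T\langle x_\star-x_t,\theta_\star\rangle .$$

**Groups, partitions and models.** An unknown group $\mathcal G$ of coordinate permutations fixes $\theta_\star$. Equivalently, $\theta_\star$ is constant on each class of the orbit partition $\pi_{\mathcal G}$ of $[d]$. The *model* of a partition is the subspace of vectors that are constant on its classes. Its dimension is the number of classes. The learner knows a family of candidate partitions, whose models form a collection $\mathcal M$. We write $m_\star$ for the model of $\pi_{\mathcal G}$.

## 3 Learning with Subexponentially Many Partitions

### 3.1 The Explore-Models-then-Commit Algorithm

**Algorithm 1 (EMC [10]).** The inputs are $T$, a distribution $\nu$ on $\mathcal X$, and an exploration length $t_1\le T$.

1. Play $x_1,\dots,x_{t_1}$ independently from $\nu$. Let $X$ be the matrix with these rows, and let $Y=X\theta_\star+\boldsymbol\eta$ be the vector of rewards.
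2. Choose $\widehat m\in\mathcal M$ and $\widehat\theta\in\widehat m$ to minimise $\|Y-X\widehat\theta\|^2$.
3. In all remaining rounds, play $\widehat x\in\arg\max_{x\in\mathcal X}\langle x,\widehat\theta\rangle$.

Ties may be broken by any measurable rule. The pseudocode of [10] prints $\arg\min$ in the last step, but its text and proof use the maximiser.

### 3.2 Regret Analysis

#### 3.2.1 Assumptions

Both assumptions and the definition below are those of [10].

**Assumption 1 (Sub-exponential number of partitions).** We have $m_\star\in\mathcal M$, every model in $\mathcal M$ has dimension at most $d_0$, and $|\mathcal M|\le d^{cd_0}$ for a constant $c>0$.

In [10], the count is stated as $O(d^{ck})$ candidates with $k$ classes, for each $k\le d_0$. Summing over $k$ and enlarging $c$ gives the form above.

**Assumption 2 (Bounded set of arms).** For all $x\in\mathcal X$ and $m,m'\in\mathcal M$, we have $\|\Pi_{m+m'}(x)\|^2\le K_x$ and $|\langle x,\theta_\star\rangle|\le R_{\max}$, where $K_x,R_{\max}>0$.

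**Definition 1 (Exploratory distribution).** Let $\nu$ maximise $\lambda_{\min}(\mathbb E_{x\sim\nu}[xx^\top])$ over distributions on $\mathcal X$, and let $C_{\min}>0$ be the maximum.

Put $W_m=m+m_\star$, a subspace of dimension at most $2d_0$. For every $m\in\mathcal M$ and $u\in W_m$,
$$\langle x,u\rangle^2\le K_x\|u\|^2\quad\text{for all }x\in\mathcal X,\qquad\quad \mathbb E_{x\sim\nu}\langle x,u\rangle^2\ge C_{\min}\|u\|^2. \tag{1}$$
We abbreviate
$$\kappa=K_x/C_{\min},\qquad \ell=d_0\log(dT),\qquad a=16(c+6).$$
Comparing the two inequalities in (1) shows that $\kappa\ge1$.

#### 3.2.2 Main Regret Upper Bound

The exploration length and the regret rate in [10] are, respectively,
$$\tau=\left(\frac{\sigma^2\kappa\ell T^2}{R_{\max}^2}\right)^{1/3},\qquad B_T=R_{\max}\tau=R_{\max}^{1/3}\sigma^{2/3}C_{\min}^{-1/3}K_x^{1/3}d_0^{1/3}T^{2/3}(\log(dT))^{1/3}.$$

**Theorem 1 (Regret upper bound).** *Under Assumptions 1 and 2, Algorithm 1 with $t_1=\min\{\lceil\tau\rceil,T\}$ has regret $\mathbf R_T=O(B_T)$. More precisely:*

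*(i) If $\tau\ge a\kappa\ell$, which holds for all sufficiently large $T$, then $\mathbf R_T\le5\sqrt a\,B_T$.*

*(ii) For every $T\ge2$, we have $\mathbf R_T\le5\sqrt a\,\max\{1,R_{\max}/\sigma\}\,B_T$.*

**Remark 1 (Range of horizons).** The theorem in [10] displays no condition on $T$. However, its proof applies a lemma that requires $t_1=\Omega(\kappa^2\ell)$. Since $\kappa\ge1$, part (i) covers that whole range. Some condition is unavoidable if the constant is to be independent of $R_{\max}/\sigma$, as Appendix A.3 shows.

The theorem follows from one estimate on the exploration phase.

**Lemma 2 (Exploration error).** *Under Assumptions 1 and 2, suppose that exploration lasts $n$ rounds, where $a\kappa\ell\le n\le T$. Then*
$$\Pr\big(\|\widehat\theta-\theta_\star\|\ge2r\big)\le\frac1T,\qquad\text{where } r=\sigma\sqrt{\frac{a\ell}{C_{\min}\,n}}.$$

**Proof sketch of Lemma 2.** The full proof, in Appendix A.1, has two steps.

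**Step 1 - Rounding downhill.** Suppose the error has length at least $2r$. Shrink it to length $2r$. By convexity, the resulting parameter still fits the data at least as well as $\theta_\star$. Now round each coordinate against the gradient of the loss. The first-order change is non-positive, and the second-order change does not involve the noise. Hence some point of a fixed grid, at distance at least $r$ from $\theta_\star$, fits almost as well as $\theta_\star$. This step is deterministic.

**Step 2 - Ruling out each grid point.** The excess loss of a fixed point is a sum of independent real random variables. A Chernoff bound shows that it is rarely small.

## 4 Improved Regret with Well-Separated Partitions

The second algorithm of [10] explores for $t_2$ rounds and selects $\widehat m$ as above. It then runs a linear bandit algorithm on $\widehat m$.

**Assumption 3 (Well-separated partition).** There is $\varepsilon_0>0$ such that $|\theta_{\star,i}-\theta_{\star,j}|\ge\varepsilon_0$ whenever $i$ and $j$ lie in different classes of $\pi_{\mathcal G}$.

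**Corollary 3.** *Under Assumptions 1–3, suppose that*
$$\frac{a\ell}{C_{\min}}\max\left\{K_x,\frac{8\sigma^2}{\varepsilon_0^2}\right\}\le t_2\le T.$$
*Then $\theta_\star\in\widehat m$ with probability at least $1-1/T$. If the second phase has expected regret at most $U_T$ on each model containing $\theta_\star$, then $\mathbf R_T\le2R_{\max}(t_2+1)+U_T$.*

In [10], the second phase is OFUL [1], for which $U_T=\tilde O(d_0\sqrt T)$.

## 5 Conclusion and Future Work

The regret bound for EMC follows from a deterministic rounding step and a scalar Chernoff bound. The proof of Theorem 1 uses only the number of models, their dimensions, the reward bound and the inequalities (1). It therefore applies to any union of subspaces with these properties. We have not addressed the matching lower bound conjectured in [10].

## Appendix A: Learning with Subexponentially Many Partitions

### A.1 Exploration Error

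**Proof of Lemma 2.** The hypothesis $a\kappa\ell\le n\le T$ gives $K_xr^2\le\sigma^2$ and $T\ge a\ell\ge7d_0$. Define the excess loss
$$F(u)=\|Y-X(\theta_\star+u)\|^2-\|Y-X\theta_\star\|^2=\sum_{t=1}^n\Big(\langle x_t,u\rangle^2-2\eta_t\langle x_t,u\rangle\Big).$$

Fix an orthonormal basis of each $W_m$. Let $\mathcal N_m$ be the set of $u\in W_m$ with $r\le\|u\|\le3r$ whose coordinates in this basis are integer multiples of $r/T$. These sets do not depend on the data, and
$$|\mathcal N_m|\le(6T+1)^{2d_0}\le T^{4d_0}.$$

**Step 1.** Suppose that $\Delta=\widehat\theta-\theta_\star$ has norm at least $2r$. We find $u\in\mathcal N_{\widehat m}$ with $F(u)\le\sigma^2$.

The function $F$ is convex, $F(0)=0$, and $F(\Delta)\le0$ by the choice of $\widehat\theta$. Hence $w=2r\Delta/\|\Delta\|\in W_{\widehat m}$ satisfies $F(w)\le0$.

In the basis of $W_{\widehat m}$, round each coordinate of $w$ to a multiple of $r/T$. Round down if the corresponding partial derivative of $F$ at $w$ is positive, and up otherwise. The result $u=w+v$ satisfies
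$$\langle\nabla F(w),v\rangle\le0,\qquad\|v\|^2\le\frac{2d_0r^2}{T^2}\le\frac{r^2}{T}.$$
In particular, $\|v\|\le r$, so $u\in\mathcal N_{\widehat m}$. Expanding the quadratic $F$ and applying (1) to $v$ gives
$$F(u)=F(w)+\langle\nabla F(w),v\rangle+\|Xv\|^2\le\frac{nK_xr^2}{T}\le\sigma^2 .$$

**Step 2.** Fix $m\in\mathcal M$ and $u\in\mathcal N_m$, and put $z_t=\langle x_t,u\rangle^2/(8\sigma^2)$. By (1),
$$0\le z_t\le\frac{9K_xr^2}{8\sigma^2}\le\frac98,\qquad \mathbb Ez_t\ge\frac{C_{\min}r^2}{8\sigma^2}=\frac{a\ell}{8n}.$$
The identity $\mathbb Ee^{\lambda\eta_t}=e^{\lambda^2\sigma^2/2}$ gives
$$\mathbb E\left[\exp\left(-\frac{\langle x_t,u\rangle^2-2\eta_t\langle x_t,u\rangle}{4\sigma^2}\right)\,\middle|\,x_t\right]=e^{-2z_t+z_t}=e^{-z_t}.$$
We have $e^{-z}\le1-z/2$ on $[0,9/8]$, since this holds at both endpoints and $e^{-z}$ is convex. Markov's inequality and independence now yield
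$$\Pr\big(F(u)\le\sigma^2\big)\le e^{1/4}\,\mathbb Ee^{-F(u)/(4\sigma^2)}=e^{1/4}\big(\mathbb Ee^{-z_1}\big)^n\le2\Big(1-\frac{a\ell}{16n}\Big)^n\le2e^{-a\ell/16}.$$

Finally, $e^{-a\ell/16}=(dT)^{-(c+6)d_0}$. By Step 1 and a union bound over all $m$ and $u$,
$$\Pr(\|\Delta\|\ge2r)\le d^{cd_0}\cdot T^{4d_0}\cdot2(dT)^{-(c+6)d_0}\le\frac2{T^2}\le\frac1T.\qquad\blacksquare$$

### A.2 Regret Upper Bound

**Proof of Theorem 1.** Each round costs at most $2R_{\max}$. By the definition of $\tau$,
$$\sigma^2\kappa\ell T^2=R_{\max}^2\tau^3. \tag{2}$$

(i) If $\tau\ge T$, then $\mathbf R_T\le2R_{\max}T\le2B_T$. Otherwise, Lemma 2 applies with $n=\lceil\tau\rceil$. Outside an event of probability at most $1/T$, the choice of $\widehat x$ and (1) give
$$\langle x_\star-\widehat x,\theta_\star\rangle\le\langle x_\star-\widehat x,\theta_\star-\widehat\theta\rangle\le2\sqrt{K_x}\,\|\widehat\theta-\theta_\star\|\le4r\sqrt{K_x}.$$
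By (2) and $n\ge\tau$, we have $Tr\sqrt{K_x}=\sqrt{a\sigma^2\kappa\ell T^2/n}\le\sqrt a\,B_T$. Adding the costs of exploration, commitment and failure,
$$\mathbf R_T\le2R_{\max}(\tau+1)+4\sqrt a\,B_T+2R_{\max}\le(3+4\sqrt a)B_T\le5\sqrt a\,B_T.$$
Here we used $\tau\ge a\ell\ge4$ and $a\ge9$.

(ii) By part (i), we may assume that $\tau<a\kappa\ell$. Then (2) gives $\sigma^2T^2<aR_{\max}^2\tau^2$. Therefore
$$\mathbf R_T\le2R_{\max}T\le2\sqrt a\,\frac{R_{\max}}{\sigma}\,B_T.\qquad\blacksquare$$

### A.3 Necessity of a Condition on the Horizon

This example justifies Remark 1 and is not used in the proofs. Take $d=d_0=2$, $\mathcal M=\{\mathbb R^2\}$, $\mathcal X=\{\pm e_1,\pm e_2\}$ with $\nu$ uniform, and $\theta_\star\in\{e_2,-e_2\}$. We may take $K_x=R_{\max}=1$. Given $T$, choose $\sigma$ so that $\tau=1$. Then $t_1=B_T=1$.

With probability $1/2$, the single exploratory arm is $\pm e_1$. Conditionally on this event, $\widehat x$ has the same law under both parameters. The one-round regrets of any arm under the two parameters sum to $2$. Hence $\mathbf R_T\ge(T-1)/2$ for one of the parameters, and $\mathbf R_T/B_T$ is not bounded uniformly in $T$ and $\sigma$.

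## Appendix B: Improved Regret with Well-Separated Partitions

**Proof of Corollary 3.** Lemma 2 applies with $n=t_2$, and the hypothesis gives $r^2\le\varepsilon_0^2/8$. So, with probability at least $1-1/T$, the error $\Delta=\widehat\theta-\theta_\star$ satisfies $\|\Delta\|<\varepsilon_0/\sqrt2$.

On this event, let $i\ne j$ lie in one class of the selected partition. Since $\widehat\theta_i=\widehat\theta_j$,
$$|\theta_{\star,i}-\theta_{\star,j}|=|\Delta_i-\Delta_j|\le\sqrt2\,\|\Delta\|<\varepsilon_0 .$$
By Assumption 3, $i$ and $j$ lie in one class of $\pi_{\mathcal G}$, so $\theta_{\star,i}=\theta_{\star,j}$. Thus $\theta_\star\in\widehat m$.

Exploration costs at most $2R_{\max}t_2$. The second phase contributes at most $U_T$ on this event, and at most $2R_{\max}T\cdot(1/T)$ on its complement. $\blacksquare$
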